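# A direct proof of the transitivity criterion for mapping kernels over countable mapping systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A mapping kernel sums a primitive kernel over prescribed pairs of parts of two objects. The main theorem of Shin (2011) says that a countable mapping system is transitive exactly when every positive definite converging evaluation system yields a positive definite mapping kernel. Its proof reduces both implications to the finite theorem of Shin and Kuboyama. We give a short proof from the definitions that covers finite and infinite systems together. Sufficiency comes from grouping a sum by equivalence classes, and necessity from tests supported on at most three parts. For complex kernels the equivalence holds without further assumptions. For real symmetric kernels, necessity requires the pairs that match an object with itself to form a symmetric relation. A two-element example shows that the 2011 statement, which omits this requirement, is false without it.

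**Keywords:** mapping kernel, positive definiteness, equivalence relation

## 1. Introduction

Mapping kernels (Shin and Kuboyama, 2008) compare structured objects, such as strings and trees, through their parts. Each object $x\in\mathcal X$ has a set of parts $\mathcal X'_x$, and a *mapping system* selects a subset $M_{x,y}\subseteq\mathcal X'_x\times\mathcal X'_y$ for all $x,y\in\mathcal X$. An *evaluation system* $(\mathcal X',\kappa,\{\gamma_x\})$ consists of a set $\mathcal X'$, a kernel $\kappa$ on it, and maps $\gamma_x:\mathcal X'_x\to\mathcal X'$. Together they give the mapping kernel

$$K(x,y)=\sum_{(x',y')\in M_{x,y}}\kappa(\gamma_x(x'),\gamma_y(y')).\tag{1}$$

The question is when $K$ inherits positive definiteness from $\kappa$. Haussler (1999) showed that it does for convolution kernels, where the sum runs over the whole product of two finite sets of parts. Shin and Kuboyama (2008) identified the relevant condition for general finite $M_{x,y}$.

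**Definition 1** *A mapping system is* transitive *when, for all $x,y,z\in\mathcal X$,*

- *$(x',y')\in M_{x,y}$ implies $(y',x')\in M_{y,x}$;*
- *$(x',y')\in M_{x,y}$ and $(y',z')\in M_{y,z}$ imply $(x',z')\in M_{x,z}$.*

Shin (2011, Theorem 6) extended their criterion to countable $M_{x,y}$, and that is the only earlier proof of the extension known to us. For sufficiency, it enlarges finite truncations to finite transitive systems, applies the finite theorem, and passes to a limit. For necessity, it finds a non-transitive finite subsystem, obtains a counterexample from the finite theorem, and extends the counterexample by a null element. In both directions, the link between transitivity and positivity is supplied by the finite theorem.

We prove this link directly, by treating the whole mapping system as one relation on one set. The proof needs no auxiliary mapping systems. It does not invoke the finite theorem, Haussler's theorem, the Schur product theorem or any matrix factorization.

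The ingredients have precedents. The closest is Kriege et al. (2019), who show that a positive definite $\{0,1\}$-valued kernel induces a symmetric and transitive relation, and who build a feature map from its classes. Our test vector $(1,-1,1)$ is the one they use, although we do not need their preliminary steps on diagonal entries and distinctness of the three points. The inequality that we apply to each class is the computation behind Haussler's theorem. Passing to a limit of finite sums, and giving unwanted parts the value zero, both appear in Shin (2011).

Section 2 states the theorem and Section 3 proves it. Section 4 shows why the statement for real kernels needs a symmetry condition.

## 2. The criterion for countable mapping systems

### 2.1. Positive definiteness and convergence

Kernels take values in $\mathbb F$, which is $\mathbb R$ or $\mathbb C$. A kernel $k:S\times S\to\mathbb F$ is *positive definite* when $k(t,s)=\overline{k(s,t)}$ for all $s,t$, and

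$$\sum_{i,j=1}^n c_i\overline{c_j}\,k(s_i,s_j)\ge0$$

for all $n$, all $s_1,\dots,s_n\in S$ and all $c_1,\dots,c_n\in\mathbb F$. It makes no difference whether the $s_i$ are required to be distinct, since the coefficients of a repeated point can be added.

**Definition 2** *An evaluation system is* positive definite *when $\kappa$ is. It is* converging *when the sum (1) converges absolutely for all $x,y\in\mathcal X$.*

The only fact about series that we need is that an absolutely convergent series may be summed in any order.

### 2.2. Main theorem

**Theorem 3** *Let $\{M_{x,y}\mid x,y\in\mathcal X\}$ be a mapping system in which every $M_{x,y}$ is countable, and consider two conditions.*

1. *The mapping system is transitive.*
2. *Every positive definite converging evaluation system over $\mathbb F$ yields a positive definite mapping kernel.*

*Then 1 implies 2. Conversely, 2 implies 1 if $\mathbb F=\mathbb C$, or if $\mathbb F=\mathbb R$ and each $M_{x,x}$ is a symmetric relation.*

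Symmetry of $M_{x,x}$ is itself a part of condition 1. Over $\mathbb R$, the theorem therefore says that 1 is equivalent to 2 together with this symmetry. No symmetry is assumed between $M_{x,y}$ and $M_{y,x}$ for $x\ne y$.

## 3. A proof of Theorem 3

Let $U=\{(x,x')\mid x\in\mathcal X,\ x'\in\mathcal X'_x\}$ be the disjoint union of the sets of parts. For $u=(x,x')$ and $v=(y,y')$, put

$$p(u)=x,\qquad \gamma(u)=\gamma_x(x'),\qquad u\sim v\iff(x',y')\in M_{x,y}.$$

Choosing the family $\{\gamma_x\}$ is the same as choosing one map $\gamma:U\to\mathcal X'$, and condition 1 says that $\sim$ is symmetric and transitive.

For a converging evaluation system, a finite set $\mathcal X_0\subseteq\mathcal X$ and coefficients $c_x\in\mathbb F$, Equation (1) gives

$$\sum_{x,y\in\mathcal X_0}c_x\overline{c_y}\,K(x,y)=\sum_{\substack{u,v\in p^{-1}(\mathcal X_0)\\ u\sim v}}c_{p(u)}\overline{c_{p(v)}}\,\kappa(\gamma(u),\gamma(v)).\tag{2}$$

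The right side combines finitely many absolutely convergent series, so it converges absolutely.

### 3.1. 1 implies 2

Since $\sim$ is symmetric and $\kappa$ is positive definite, $K(y,x)=\overline{K(x,y)}$. It remains to show that (2) is non-negative.

List as $u_1,u_2,\dots$ the countably many elements that occur in a related pair on the right of (2). Each is related to itself, because $u\sim v$ gives $u\sim v\sim u$ and $v\sim u\sim v$. Hence $\sim$ partitions $\{u_1,\dots,u_n\}$ into equivalence classes $C$, and the terms of (2) with $u,v\in\{u_1,\dots,u_n\}$ add up to

$$\sum_C\ \sum_{u,v\in C}c_{p(u)}\overline{c_{p(v)}}\,\kappa(\gamma(u),\gamma(v)).$$

Each inner sum is non-negative because $\kappa$ is positive definite. As the list is exhausted, these partial sums tend to (2) by absolute convergence. So (2) is non-negative. ∎

### 3.2. 2 implies 1

Take $\mathcal X'=\mathbb F$ and $\kappa(s,t)=s\bar t$. This kernel is positive definite, since its quadratic form is $|\sum_i c_is_i|^2$. Every finitely supported $\gamma:U\to\mathbb F$ gives a converging evaluation system, and so, by condition 2, a positive definite $K$. Write $\delta_u$ for the indicator function of $\{u\}$. Let $a(u,v)$ be $1$ if $u\sim v$ and $0$ otherwise.

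*Symmetry.* Let $u\ne v$, $x=p(u)$ and $y=p(v)$.

- If $x\ne y$, choose $\gamma=\delta_u+\delta_v$. Then $a(u,v)=K(x,y)=\overline{K(y,x)}=a(v,u)$.
- If $x=y$, then $a(u,v)=a(v,u)$ holds by assumption over $\mathbb R$. Over $\mathbb C$, choose $\gamma=\delta_u+i\delta_v$. Then $0=\operatorname{Im}K(x,x)=a(v,u)-a(u,v)$.

*Transitivity.* Let $u\sim v\sim w$ and choose $\gamma=\delta_u-\delta_v+\delta_w$. Apply (2) with $\mathcal X_0=\{p(u),p(v),p(w)\}$ and all $c_x=1$. Expanding by bilinearity, which is valid even if some of $u,v,w$ coincide, we get

$$\begin{aligned}0&\le a(u,u)+a(v,v)+a(w,w)-2a(u,v)-2a(v,w)+2a(u,w)\\&\le 3-4+2a(u,w).\end{aligned}$$

Thus $a(u,w)\ne0$, that is, $u\sim w$. ∎

## 4. The symmetry condition for real kernels

Theorem 6 of Shin (2011) is stated for real kernels, with no assumption on $M_{x,x}$. Under the usual definition of positive definiteness, its implication from 2 to 1 then fails, even for a finite system.

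**Example 4** Let $\mathcal X=\{x\}$, $\mathcal X'_x=\{1,2\}$ and $M_{x,x}=\{(1,1),(1,2),(2,2)\}$. Condition 1 fails because $(2,1)$ is missing. Take any real positive definite evaluation system, and put $s=\gamma_x(1)$ and $t=\gamma_x(2)$. Then

$$2K(x,x)=\kappa(s,s)+\kappa(t,t)+\bigl[\kappa(s,s)+2\kappa(s,t)+\kappa(t,t)\bigr]\ge0.$$

Since $\mathcal X$ has only one point, $K$ is positive definite, and condition 2 holds.

The assumption in Theorem 3 is the least possible repair: among the systems that satisfy condition 2 over $\mathbb R$, the transitive ones are exactly those in which every $M_{x,x}$ is symmetric. The assumption is automatic if symmetry is built into the definition of a mapping system.

**Remark 5** One could instead call a real kernel positive definite whenever its quadratic forms are non-negative, without requiring symmetry. Under that convention, 1 and 2 are equivalent with no assumption on $M_{x,x}$. Section 3.1 applies with its first sentence omitted, and in Section 3.2 only the symmetry step changes. Suppose that $u\sim v$ and $v\not\sim u$. Take $\mathcal X'=U$, let $\gamma$ be the identity, and set $\kappa(u,v)=-1$, $\kappa(v,u)=1$ and $\kappa=0$ elsewhere. Every quadratic form of $\kappa$ vanishes. But (2), with $\mathcal X_0=\{p(u),p(v)\}$ and all $c_x=1$, equals $-1$, which contradicts condition 2.

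## 5. Conclusion

A transitive mapping system is an equivalence relation on the parts that it uses. The quadratic form of its mapping kernel is therefore a limit of sums of quadratic forms of the primitive kernel. Conversely, given symmetry of each $M_{x,x}$ in the real case, any failure of transitivity is detected by the single kernel $s\bar t$ and a map $\gamma$ supported on at most three parts. Neither argument depends on the finite theorem, which is recovered as a special case.
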